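# THE EXACT STEP-SIZE REGION FOR A RELAXED FORWARD–BACKWARD STEP FOLLOWED BY A PROJECTION STEP

Claude

*Autonomous unpublished manuscript*

**Abstract** Pakdeerat and Sitthithakerngkiet approximate a common solution of an inclusion $0\in(A+B)x$ and two variational inequalities by an anchored inertial forward–backward step, with step size $r_n$ and weight $\gamma_n$, followed by a projection step with step size $\rho$. Let $\alpha$ and $\mu$ be the inverse strong monotonicity constants of the two forward operators. Their theorem requires $\limsup r_n<2\alpha$. Keeping their conditions on anchoring and inertia, we find the exact parameter region when $r_n\to r>0$ and $\gamma_n\to\gamma\in(0,1]$. If $A$ or $B$ is a subdifferential, the method converges to the solution nearest the anchor, for all solvable problems in all Hilbert spaces, if and only if
$$\rho<2\mu,\qquad \gamma r<2\alpha,\qquad r/\alpha+\gamma\rho/\mu<4 .$$
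Without the subdifferential assumption, the region is $\rho<2\mu$, $r/\alpha+2\gamma<4$. The larger region goes beyond the theory of averaged operators, and it can fail for oscillating step sizes. We also obtain the exact regions when the projection step is replaced by an arbitrary averaged mapping.

**MSC:** 47H05, 47H09, 47J25

**Keywords:** Inclusion problems, variational inequality problems, forward–backward splitting, sharp step sizes

## 1. Introduction

Let $H$ be a real Hilbert space, $A:H\to H$ an $\alpha$-inverse strongly monotone operator, and $B:H\to2^H$ a maximal monotone operator. The solutions of
$$0\in(A+B)x \tag{1.1}$$
are the fixed points of the forward–backward mapping
$$T_r=J_r^B(I-rA),\qquad J^B_r=(I+rB)^{-1},\quad r>0; \tag{1.2}$$
see Lions and Mercier [1]. In 2018, Cholamjiak, Cholamjiak and Suantai [4] obtained a strongly convergent method by combining $T_r$ with the inertial term of Alvarez and Attouch [2] and the anchor of Halpern [3].

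Let $C\subseteq H$ be nonempty, closed and convex, and let $E,F:H\to H$ be inverse strongly monotone with constants $\mu_1,\mu_2$. Kangtunyakarn [5] merged the two associated variational inequalities into one. For $\lambda\in(0,1)$, put
$$D=\lambda E+(1-\lambda)F,\qquad \frac1\mu=\frac{\lambda}{\mu_1}+\frac{1-\lambda}{\mu_2},\qquad S=P_C(I-\rho D). \tag{1.3}$$
The fixed point set of $S$ is $VI(C,D)$, which equals $VI(C,E)\cap VI(C,F)$ whenever this intersection is nonempty. In 2020, Pakdeerat and Sitthithakerngkiet [6] proposed the following method: for $u,x_0,x_1\in H$,
$$\begin{cases} z_n=x_n+\phi_n(x_n-x_{n-1}),\\ u_n=\alpha_nu+\beta_nz_n+\gamma_nT_{r_n}z_n,\\ x_{n+1}=Su_n,\end{cases} \tag{1.4}$$
where the parameters are nonnegative and $\alpha_n+\beta_n+\gamma_n=1$. The anchoring and inertial parameters satisfy

- **(C1)** $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
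- **(C2)** $\phi_n\|x_n-x_{n-1}\|/\alpha_n\to0$.

Suppose that $\Omega=(A+B)^{-1}0\cap\operatorname{Fix}S$ is nonempty. Theorem 3.1 of [6] asserts that $x_n\to P_\Omega u$ if $0<\liminf r_n\le\limsup r_n<2\alpha$ and $\rho<2\min\{\mu_1,\mu_2\}$. Some condition on $\gamma_n$ has to be added, since $\gamma_n=\phi_n=0$ and $S=I$ give $x_n\to u$. We keep $\gamma_n$ away from zero and ask how large the two step sizes can be.

Longer steps are known for the relaxed mapping $G_r=(1-\gamma)I+\gamma T_r$ on its own. Combettes and Yamada [7] treated relaxation for $r<2\alpha$. Latafat and Patrinos [9], Giselsson [10], and Bartz, Dao and Phan [11] obtained convergence for $r/\alpha+2\gamma<4$, where $G_r$ is averaged. In continuous time, with $B$ a subdifferential, Abbas and Attouch [8] allowed $r<4\alpha$, and every $r$ if $A$ is also a gradient. The composition rules of [11] and of Giselsson and Moursi [12] show that $SG_r$ is averaged only when both factors are. For (1.4), these tools lead to the separate conditions
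$$\rho<2\mu,\qquad \frac r\alpha+2\gamma<4. \tag{1.5}$$

In this paper, we let $r_n\to r>0$ and $\gamma_n\to\gamma\in(0,1]$. We show that (1.5) is exact for general operators. If either $A$ or $B$ is a subdifferential, for instance if (1.1) is a third variational inequality, the exact region is
$$\rho<2\mu,\qquad \gamma r<2\alpha,\qquad \frac r\alpha+\gamma\frac\rho\mu<4. \tag{1.6}$$
Thus a shorter projection step permits a longer forward–backward step. For $\gamma=1/2$ and $\rho=\mu$, the bound on $r$ is $2\alpha$ in [6], $3\alpha$ in (1.5), and $3.5\alpha$ in (1.6).

In the added part of the region, an iteration can increase the distance to the solution. Our proof therefore compares consecutive iterates, in the spirit of the multipliers of Zames and Falb [14] and their use by Lessard, Recht and Packard [15]. A related enlargement of a parameter region for subdifferentials was found for Douglas–Rachford splitting by Nilsson, Åkerman and Giselsson [13].

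## 2. Preliminaries

An operator $A$ is $\alpha$-inverse strongly monotone if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y$. A *subdifferential* means the subdifferential of a proper lower semicontinuous convex function. For $m_n\ge0$, the symbol $o(m_n)$ denotes a scalar or vector of norm at most $\epsilon_nm_n$ with $\epsilon_n\to0$. Estimates involving $o$ or $O$ are asserted for large $n$.

We use the following standard facts [16]. The operator $A+B$ is maximal monotone, so its graph is sequentially weak–strong closed. If $S$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$, then $Sx=x$. If $\|x_n-p\|$ converges for each $p$ in a nonempty set containing all weak cluster points of $\{x_n\}$, then $\{x_n\}$ converges weakly (Opial's lemma).

**Definition 2.1.** For $\tau\in\mathbb R$, let $\mathcal S_\tau$ be the class of mappings $S:H\to H$ such that, with $w=x-Sx$ and $w'=x'-Sx'$,
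$$\langle w-w',Sx-Sx'\rangle+\frac\tau4\|w-w'\|^2\ge0\qquad\forall x,x'\in H. \tag{2.1}$$

An equivalent inequality is
$$\|Sx-Sx'\|^2\le\|x-x'\|^2-\Big(1-\frac\tau2\Big)\|w-w'\|^2. \tag{2.2}$$
For $\tau<2$, the class $\mathcal S_\tau$ thus consists of the $2/(4-\tau)$-averaged mappings. Negative $\tau$ is allowed.

**Lemma 2.2** (cf. [7, 11]). *For all $r,\rho>0$, we have $T_r\in\mathcal S_{r/\alpha}$, and the mapping $S$ in (1.3) belongs to $\mathcal S_{\rho/\mu}$.*

*Proof.* Put $w=x-T_rx$, $w'=x'-T_rx'$ and $a=Ax-Ax'$. Monotonicity of $B$ gives
$$\langle w-w',T_rx-T_rx'\rangle\ge r\langle a,T_rx-T_rx'\rangle\ge r\alpha\|a\|^2-r\langle a,w-w'\rangle\ge-\frac r{4\alpha}\|w-w'\|^2.$$
By the Cauchy–Schwarz inequality,
$$\mu\|Dx-Dx'\|^2\le\lambda\mu_1\|Ex-Ex'\|^2+(1-\lambda)\mu_2\|Fx-Fx'\|^2\le\langle Dx-Dx',x-x'\rangle.$$
Now apply the first assertion to $D$ and the normal cone of $C$. ∎

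**Lemma 2.3** ([17]). *Let $s_n\ge0$ and $s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\zeta_n+\epsilon_n$, where (C1) holds, $\limsup\zeta_n\le0$ and $\sum|\epsilon_n|<\infty$. Then $s_n\to0$.*

**Lemma 2.4** ([16, Theorem 18.15]). *If $f:H\to\mathbb R$ is convex and $\nabla f$ is $s$-Lipschitz, then*
$$f(y)-f(x)\le\langle\nabla f(y),y-x\rangle-\frac1{2s}\|\nabla f(y)-\nabla f(x)\|^2.$$

From now on, $y_n=T_{r_n}z_n$.

**Lemma 2.5.** *Let $\{x_n\}$ be generated by (1.4), with $S$ nonexpansive, $\Omega\neq\emptyset$ and $\liminf r_n>0$. Suppose that for each $p\in\Omega$ there are $V_n\in\mathbb R$, $M_n\ge0$ and $c>0$ such that*

- *(a) $\|z_n-y_n\|^2+\|u_n-x_{n+1}\|^2+\big|V_n-\|x_n-p\|^2\big|=O(M_n)$;*
- *(b) $V_n\ge c\|x_n-p\|^2-o(1)$;*
- *(c) $V_{n+1}\le V_n-cM_n+2\alpha_n\langle u-x_n,x_n-p\rangle+o(\alpha_n)(1+\|x_n-p\|^2)$.*

*If (C1) and (C2) hold, then $x_n\to P_\Omega u$. If instead $\alpha_n=\phi_n=0$ for all $n$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

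*Proof.* Suppose that $x_n\rightharpoonup\bar x$ and $M_n\to0$ along a subsequence. Along it, $z_n,y_n,u_n\rightharpoonup\bar x$ and $u_n-Su_n\to0$. Moreover,
$$(A+B)y_n\ni\frac{z_n-y_n}{r_n}+Ay_n-Az_n\to0 .$$
Hence $\bar x\in\Omega$.

Assume (C1) and (C2), and translate so that $p=P_\Omega u=0$. By (a) and (c),
$$V_{n+1}\le(1-\alpha_n)V_n+\alpha_n\zeta_n,\qquad \zeta_n=2\langle u,x_n\rangle-\frac12\|x_n\|^2-\frac{cM_n}{2\alpha_n}+o(1).$$
If $\zeta_n\ge\epsilon>0$ along a subsequence, then $x_n$ is bounded and $M_n\to0$ along it. Any weak cluster point $\bar x$ of that subsequence lies in $\Omega$, so $\langle u,\bar x\rangle\le0$, a contradiction. Thus $\limsup\zeta_n\le0$. Lemma 2.3 gives $\max\{V_n,0\}\to0$, and (b) gives $x_n\to0$.

If $\alpha_n=\phi_n=0$, then (b) and (c) show that $V_n$ converges and $M_n\to0$. By (a), $\|x_n-p\|$ converges, and Opial's lemma applies. ∎

## 3. Main Results

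In Theorems 3.1 and 3.2, $A$ is $\alpha$-inverse strongly monotone, $B$ is maximal monotone, $S\in\mathcal S_\tau$ with $\tau<2$, $\Omega\ne\emptyset$, and $\{x_n\}$ is generated by (1.4). The method of [6] is the case (1.3), with $\tau=\rho/\mu$. We first record what the known averagedness estimate yields.

**Theorem 3.1.** *Suppose that*
$$\liminf\gamma_n>0,\qquad \liminf r_n>0,\qquad \limsup\,(r_n/\alpha+2\gamma_n)<4.$$
*Under (C1) and (C2), $x_n\to P_\Omega u$. If instead $\alpha_n=\phi_n=0$ for all $n$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

*Proof.* Translate a given $p\in\Omega$ to $0$. Lemma 2.2 gives $\langle z_n-y_n,z_n\rangle\ge(1-\frac{r_n}{4\alpha})\|z_n-y_n\|^2$. Therefore
$$\|z_n+\gamma_n(y_n-z_n)\|^2\le\|z_n\|^2-\frac{\gamma_n}2\Big(4-\frac{r_n}\alpha-2\gamma_n\Big)\|z_n-y_n\|^2.$$
Expand the squared norm of $u_n=z_n+\gamma_n(y_n-z_n)+\alpha_n(u-z_n)$, and apply Young's inequality to $2\alpha_n\gamma_n\langle u-z_n,y_n-z_n\rangle$. Since $z_n-x_n=o(\alpha_n)$, we obtain, for some $c>0$,
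$$\|u_n\|^2\le\|x_n\|^2-c\|z_n-y_n\|^2+2\alpha_n\langle u-x_n,x_n\rangle+o(\alpha_n)(1+\|x_n\|^2).$$
By (2.2), Lemma 2.5 applies with $V_n=\|x_n\|^2$ and $M_n=\|z_n-y_n\|^2+\|u_n-x_{n+1}\|^2$. ∎

Our main convergence theorem replaces $2\gamma$ by $\tau\gamma$.

**Theorem 3.2.** *Suppose that $A$ or $B$ is a subdifferential, that $\gamma_n\to\gamma\in(0,1]$ and $r_n\to r>0$, and that*
$$\gamma r<2\alpha,\qquad \frac r\alpha+\gamma\tau<4. \tag{3.1}$$
*Under (C1) and (C2), $x_n\to P_\Omega u$. If instead $\alpha_n=\phi_n=0$ for all $n$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

*Proof.* By Theorem 3.1, we may assume $r/\alpha+2\gamma\ge4$. Then (3.1) forces $\gamma<1$. Choose $s>r/\alpha$ with $\gamma s<2$ and $s+\gamma\tau<4$, and set
$$t=\frac{4-s}\gamma,\qquad\beta=1-\gamma,\qquad v=s-2,\qquad K=1-\frac{2\beta}v,\qquad k=\frac K\gamma,\qquad\ell=\beta-K.$$
These constants satisfy
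$$\tau<t<2,\qquad v>2\beta>0,\qquad Kv=\gamma(2-t),\qquad\ell v=2-\gamma s,\qquad 0<K<\beta. \tag{3.2}$$

Fix $p\in\Omega$ and translate it to $0$. Subtracting the constant $A0$ from $A$ and adding it to $B$ changes neither $T_{r_n}$ nor the hypotheses. We may therefore assume $A0=0$, $0\in B0$ and $S0=0$. We verify the hypotheses of Lemma 2.5 in four steps.

**Step (I): Basic estimates.** Define
$$a_n=rAz_n,\quad d_n=\frac r{r_n}(y_n-z_n),\quad b_n=-a_n-d_n,\quad w_n=\frac{u_n-x_{n+1}}\gamma,\quad\delta_n=d_n-w_n.$$
Then $b_n\in rBy_n$. Each of the three summands of
$$\sigma_n=\Big(\langle a_n,z_n\rangle-\frac\alpha r\|a_n\|^2\Big)+\langle b_n,y_n\rangle+\Big(\langle w_n,x_{n+1}\rangle+\frac{\gamma\tau}4\|w_n\|^2\Big)$$
is nonnegative. Put
$$m_n=\|a_n\|^2+\|d_n\|^2+\|w_n\|^2+\sigma_n+\alpha_n^{3/2}(1+\|x_n\|^2),\qquad M_n=m_{n-1}+m_n+m_{n+1}.$$
The mappings $A,T_{r_n},S$ are uniformly Lipschitz and vanish at $0$. Hence, for some $L>0$,
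$$m_n\le L(\|x_n\|^2+\alpha_n^{3/2}). \tag{3.3}$$

With $e_n=\alpha_n(u-z_n)+z_n-x_n$, the iteration reads
$$x_{n+1}=x_n+\frac{\gamma_nr_n}rd_n-\gamma w_n+e_n .$$
The last term of $m_n$ ensures that $e_n=o(\sqrt{m_n})$ and that
$$z_n=x_n+o(\sqrt{m_n}),\quad y_n=x_n+d_n+o(\sqrt{m_n}),\quad x_{n+1}=x_n+\gamma\delta_n+o(\sqrt{m_n}). \tag{3.4}$$
Insert (3.4) into $\sigma_n$ and use $a_n+b_n+w_n=-\delta_n$. This gives
$$\langle\delta_n,x_n\rangle+\frac\gamma2\|\delta_n\|^2=Q_n-\sigma_n-c_1\|a_n\|^2-c_2\|w_n\|^2+o(m_n), \tag{3.5}$$
where $c_1=\alpha/r-1/s>0$, $c_2=\gamma(t-\tau)/4>0$, and
$$\begin{aligned}Q_n&=-\Big(1-\frac\gamma2\Big)\|d_n\|^2-\langle a_n,d_n\rangle-\frac1s\|a_n\|^2-\frac{\gamma(2-t)}4\|w_n\|^2\\&=-\frac1s\Big\|a_n+\frac s2d_n\Big\|^2+\frac{Kv}4\big(\|d_n\|^2-\|w_n\|^2\big).\end{aligned} \tag{3.6}$$
The first two summands of $\sigma_n$, together with (3.4), show that $\langle a_n,x_n\rangle$ and $\langle b_n,x_n\rangle$ are $O(m_n)$. So is $\langle d_n,x_n\rangle$. Since $\gamma_nr_n/r\to\gamma$, it follows that
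$$\frac{\|x_{n+1}\|^2-\|x_n\|^2}{2\gamma}=\langle\delta_n,x_n\rangle+\frac\gamma2\|\delta_n\|^2+\frac1\gamma\langle e_n,x_n\rangle+o(m_n). \tag{3.7}$$

Next, apply inverse strong monotonicity at $z_n,z_{n+1}$, and (2.1) at $u_{n-1},u_n$. By (3.4),
$$\begin{aligned}I_n^A&:=\gamma\langle a_{n+1}-a_n,\delta_n\rangle-\frac1s\|a_{n+1}-a_n\|^2\ge-o(m_n+m_{n+1}),\\ I_n^S&:=\gamma\langle w_n-w_{n-1},\delta_n\rangle+\frac{\gamma t}4\|w_n-w_{n-1}\|^2\ge-o(m_{n-1}+m_n).\end{aligned} \tag{3.8}$$

The form $Q_n$ can be positive. In Steps (II) and (III), we compensate for it by constructing numbers $W_n$ with
$$Q_n+W_{n+1}-W_n\le o(M_n),\qquad W_n=O(M_n),\qquad W_n\ge-\frac{\|x_n\|^2}{2\gamma}-o(m_{n-1}). \tag{3.9}$$

**Step (II): Construction of $W_n$ when $A$ is a subdifferential.** Write $rA=\nabla f$ with $f(0)=0$, and set
$$W_n=\frac{kv}sf(z_n)+\frac K{2s}\Big\|a_n+\frac s2w_{n-1}\Big\|^2.$$
Since $0\le f(z_n)\le\langle a_n,z_n\rangle$, the last two properties in (3.9) hold. For the first, abbreviate
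$$\delta=\delta_n,\qquad\Delta a=a_{n+1}-a_n,\qquad\Delta w=w_n-w_{n-1},\qquad\chi=a_n+\frac s2w_n+\delta.$$
By (3.6),
$$Z:=sQ_n+Kv\langle a_n,\delta\rangle=-\Big\|\chi+\frac v2\delta\Big\|^2+Kv\langle\chi,\delta\rangle-\frac{Kv(2-v)}4\|\delta\|^2.$$
Lemma 2.4 and (3.4) give
$$\begin{aligned}s(W_{n+1}-W_n)\le{}&Kv\langle a_n+\Delta a,\delta\rangle-\frac{kv}{2s}\|\Delta a\|^2\\&+\frac K2\Big(\|\chi-\delta+\Delta a\|^2-\Big\|\chi-\delta-\frac s2\Delta w\Big\|^2\Big)+o(M_n).\end{aligned}$$
By (3.8), we may add $kI_n^A+\frac{ks}2I_n^S$ to the right-hand side. Collecting terms, we obtain
$$\begin{aligned}s(Q_n+W_{n+1}-W_n)\le Z&+K\Big(\langle\Delta a,\chi+v\delta\rangle-\frac\beta{2\gamma}\|\Delta a\|^2\Big)\\&+\frac{Ks}2\Big(\langle\Delta w,\chi\rangle-\frac{s-t}4\|\Delta w\|^2\Big)+o(M_n).\end{aligned} \tag{3.10}$$
Let $q=K/\beta\in(0,1)$. By completing squares, the two terms after $Z$ are at most $\frac{q\gamma}2\|\chi+v\delta\|^2$ and $\frac{Ks}{2(s-t)}\|\chi\|^2$, respectively. Moreover,
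$$\frac{Ks}{s-t}\le\frac{q\beta s}v=q\Big(\beta+\frac{2\beta}v\Big)\le q(1+\beta).$$
Finally, $q\gamma=q-K$ and $2K=qv(1-K)$ give the identity
$$Z+\frac{q\gamma}2\|\chi+v\delta\|^2+\frac{q(1+\beta)}2\|\chi\|^2=-(1-q)\Big(\Big\|\chi+\frac v2\delta\Big\|^2+\frac{Kv^2}4\|\delta\|^2\Big).$$
The right-hand side is nonpositive, so (3.10) proves (3.9).

**Step (III): Construction of $W_n$ when $B$ is a subdifferential.** Write $rB=\partial g$ with $g(0)=0$. Then $0\le g(y_n)\le\langle b_n,y_n\rangle\le\sigma_n$. Put
$$\omega_n=w_n+\beta\delta_n,\qquad\pi_n=\omega_n-K\delta_n=w_n+\ell\delta_n,$$
$$W_{n+1}=k\big(Q_n-g(y_n)\big)+\frac{K(1+k)}2\|\delta_n\|^2+\frac{kv}4\|\pi_n\|^2.$$
Clearly $W_{n+1}=O(m_n)$. By (3.4) and (3.5),
$$Q_n-g(y_n)\ge\langle\delta_n,x_{n+1}\rangle-\frac\gamma2\|\delta_n\|^2-o(m_n).$$
Consequently,
$$W_{n+1}\ge\frac{\|x_{n+1}+K\delta_n\|^2-\|x_{n+1}\|^2}{2\gamma}-o(m_n).$$
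It remains to prove the first property in (3.9).

In the rest of this step we omit the index $n$ and mark the index $n-1$ by a prime. We write $\Delta X=X-X'$ and $\tilde X=X+k\Delta X$. For $X=(a,\delta,w)$, consider the quadratic form
$$R(X)=-\frac\gamma2\|\delta\|^2-\gamma\langle a,\delta\rangle-\frac1s\|a\|^2+\frac{\gamma t}4\|w\|^2.$$
Using $b=-a-\delta-w$, we find
$$Q=R(X)+\langle b,\omega\rangle,\qquad R(\Delta X)=I^A_{n-1}+I^S_n+\gamma\langle\Delta b,\delta\rangle+\frac\gamma2\big(\|\delta\|^2-\|\delta'\|^2\big). \tag{3.11}$$
We estimate $\Psi=R(\tilde X)+\langle\tilde b,\pi\rangle$ from both sides.

Every quadratic form satisfies $R(\tilde X)=(1+k)R(X)-kR(X')+k(1+k)R(\Delta X)$. With (3.11), this yields
$$\Psi=Q+k(Q-Q')+\frac{K(1+k)}2\big(\|\delta\|^2-\|\delta'\|^2\big)-k\langle b',\gamma\delta+\Delta\omega\rangle+k(1+k)(I^A_{n-1}+I^S_n).$$
By (3.4), $y-y'=\gamma\delta+\Delta\omega+o(\sqrt{M_n})$. Also $\langle b',y-y'\rangle\le g(y)-g(y')$. Hence (3.8) gives
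$$Q_n+W_{n+1}-W_n\le\Psi+\frac{kv}4\big(\|\pi\|^2-\|\pi'\|^2\big)+o(M_n). \tag{3.12}$$

On the other hand, substituting $\tilde b=-\tilde a-\tilde\delta-\tilde w$ and maximizing over $\tilde a$ gives
$$\Psi\le\frac s4\|\gamma\tilde\delta+\pi\|^2-\frac\gamma2\|\tilde\delta\|^2-\langle\tilde\delta+\tilde w,\pi\rangle+\frac{\gamma t}4\|\tilde w\|^2.$$
Now insert $\tilde w=\pi+k\Delta\pi-\ell\tilde\delta$. The coefficients of $\|\pi\|^2$ and $\langle\pi,\tilde\delta\rangle$ vanish, because $s+\gamma t=4$ and $\ell v=2-\gamma s$. The coefficient of $\langle\pi,\Delta\pi\rangle$ is $-kv/2$. We arrive at
$$\Psi+\frac{kv}4\big(\|\pi\|^2-\|\pi'\|^2\big)\le\frac{\gamma t}4\|k\Delta\pi-\ell\tilde\delta\|^2-\frac v4\big(k\|\Delta\pi\|^2+\gamma\ell\|\tilde\delta\|^2\big). \tag{3.13}$$
Since $k+\ell/\gamma=\beta/\gamma$, the Cauchy–Schwarz inequality gives
$$\gamma\|k\Delta\pi-\ell\tilde\delta\|^2\le\beta\big(k\|\Delta\pi\|^2+\gamma\ell\|\tilde\delta\|^2\big).$$
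As $t<2$ and $2\beta<v$, the right-hand side of (3.13) is nonpositive. Thus (3.12) proves (3.9).

**Step (IV): Conclusion.** By (3.6), $Q_n\le-\frac14\|d_n\|^2+\|a_n\|^2$. Fix $0<\eta<\min\{1,c_1\}$ and put
$$U_n=\frac{\|x_n\|^2}{2\gamma}+(1-\eta)W_n .$$
By (3.5), (3.7) and (3.9), there is $c_3>0$ such that
$$\begin{aligned}U_{n+1}-U_n&\le\eta Q_n-\sigma_n-c_1\|a_n\|^2-c_2\|w_n\|^2+\frac1\gamma\langle e_n,x_n\rangle+o(M_n)\\&\le-c_3m_n+\frac{\alpha_n}\gamma\langle u-x_n,x_n\rangle+o(\alpha_n)(1+\|x_n\|^2)+o(M_n).\end{aligned}$$
Choose $c_4>0$ with $3c_4\le c_3$ and $4\gamma c_4L\le\eta$, and define
$$V_n=2\gamma\big(U_n+c_4(m_{n-1}-m_n)\big).$$
Then $V_n=\|x_n\|^2+O(M_n)$ and, for large $n$,
$$V_{n+1}\le V_n-\gamma c_4M_n+2\alpha_n\langle u-x_n,x_n\rangle+o(\alpha_n)(1+\|x_n\|^2).$$
By (3.3) and (3.9), $V_n\ge\frac\eta2\|x_n\|^2-o(1)$. Lemma 2.5 completes the proof. ∎

Call $(\gamma,r)\in(0,1]\times(0,\infty)$ *admissible* for a class of problems if $x_n\to P_\Omega u$ for every problem of the class with $\Omega\ne\emptyset$. This is required in every real Hilbert space, for all $u,x_0,x_1$, and for all parameters satisfying (C1), (C2), $\gamma_n\to\gamma$ and $r_n\to r$.

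**Theorem 3.3.** *Fix $\alpha>0$ and $\tau<2$. Consider the problems with $A$ $\alpha$-inverse strongly monotone, $B$ maximal monotone and $S\in\mathcal S_\tau$.*

*(i) For this class, $(\gamma,r)$ is admissible if and only if $r/\alpha+2\gamma<4$.*

*(ii) For the subclass in which $A$ or $B$ is a subdifferential, $(\gamma,r)$ is admissible if and only if (3.1) holds. Requiring both to be subdifferentials gives the same region.*

*(iii) Let $S$ range instead over the mappings (1.3), with $\lambda,\mu_1,\mu_2$ and $\rho>0$ fixed. Then the exact condition is (1.5) for general $A,B$, and (1.6) in the subdifferential cases.*

Sufficiency follows from Theorems 3.1 and 3.2 and Lemma 2.2. Necessity is proved in the next section.

## 4. Examples

Unless stated otherwise, we take
$$u=0,\qquad\phi_n=0,\qquad\alpha_n=\frac1{n+1},\qquad\gamma_n=(1-\alpha_n)\gamma,\qquad r_n=r,$$
and write $h=r/\alpha$. In every example $0\in\Omega$. For linear data, $x_n=\frac1n(SG_r)^{n-1}x_1$.

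Any $\mu$-inverse strongly monotone $D$ arises in (1.3) from $E=(\mu/\mu_1)D$ and $F=(\mu/\mu_2)D$. In particular, $C=H$ and $D=0$ give $S=I$. Since [6] writes $B:C\to2^H$, all our examples of the form (1.3) are chosen with $\operatorname{dom}B\subseteq C$.

**Example 4.1** ($\rho\ge2\mu$). Let $H=C=\mathbb R$, $A=B=0$ and $D=I/\mu$, so that $\Omega=\{0\}$. If $\rho>2\mu$ and $x_1\ne0$, the iterates are unbounded.

If $\rho=2\mu$, take $u=1$, with $\alpha_n=1/n$ for even $n$ and $\alpha_n=2^{-n}$ for odd $n$. Then $s_n=(-1)^nx_n$ satisfies $s_{n+1}=(1-\alpha_n)s_n+(-1)^n\alpha_n$. Lemma 2.3 applied to $|s_n-1|$ gives $|x_n|\to1$. Such failures of Halpern's iteration are known; see [18].

**Example 4.2** ($\gamma h>2$). Let $H=\mathbb R$, $A=I/\alpha$, $B=0$ and $S=I$. Then $SG_r=(1-\gamma h)I$, and the iterates are unbounded for $x_1\neq0$.

The remaining examples are in $\mathbb R^2$, identified with $\mathbb C$, and $\theta>0$ is small. Multiplication by $\kappa(\theta)=i\theta/(1+i\theta)$ is $1$-inverse strongly monotone, since $\operatorname{Re}\kappa=|\kappa|^2$.

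**Example 4.3** ($h+2\gamma>4$, general operators). Let $S=I$, and let $A$ and $B$ be multiplication by $\kappa(\theta)/\alpha$ and $-i(h-2)\theta/r$. Then $T_r$ is multiplication by
$$\frac{1-h\kappa(\theta)}{1-i(h-2)\theta}=1-2i\theta+(h-4)\theta^2+O(\theta^3).$$
Thus $G_r$ multiplies squared norms by $1+2\gamma(h+2\gamma-4)\theta^2+O(\theta^3)>1$. The iterates are unbounded for $x_1\ne0$.

For the examples with subdifferentials, let $\Pi_\theta$ be the orthogonal projection onto the line $\mathbb R(1+i\theta)$. Let $B$ be the normal cone of this line, and let $A=\alpha^{-1}(I-\Pi_{\theta/2})$, the gradient of a convex quadratic. Since $(I-\Pi_\theta)1=(\theta^2-i\theta)/(1+\theta^2)$, we have
$$T_r1=c_\theta(1+i\theta),\qquad c_\theta=1+\frac{h-4}4\theta^2+O(\theta^4),$$
$$\xi:=G_r1=1+i\gamma\theta+\frac{\gamma(h-4)}4\theta^2+O(\theta^3). \tag{4.1}$$
In particular, $|\xi|>1$ when $h+2\gamma>4$, so $G_r$ is not even quasi-nonexpansive.

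**Example 4.4** ($h+\gamma\tau>4$, an averaged outer step). Use the operators just defined. By (4.1),
$$|\xi|^2-1-\Big(1-\frac\tau2\Big)|\xi-1|^2=\frac\gamma2(h+\gamma\tau-4)\theta^2+O(\theta^3)>0.$$
Hence $\Lambda^2\le|\xi|^2-(1-\tau/2)|\xi-\Lambda|^2$ for some real $\Lambda>1$. By (2.2), multiplication by $\Lambda/\xi$ defines a mapping $S\in\mathcal S_\tau$. Since $SG_r1=\Lambda$, the iterates from $x_1=1$ are unbounded.

**Example 4.5** ($h+\gamma\tau>4$, a projection step with $\tau=\rho/\mu<2$). Keep $A$. Let $C=[0,1]^2$, let $B$ be the normal cone of the segment from $0$ to $1+i\theta$, and put
$$Dx=\frac1\mu(I-\Pi_{\gamma\theta/2})x+\frac{2i\theta}\rho .$$
Here $D$ is also the gradient of a convex quadratic, and $0\in\Omega$.

Suppose $x_n\in(0,1]$ is real. Then $T_rx_n=\min\{c_\theta x_n,1\}(1+i\theta)$, so $0<\operatorname{Re}u_n\le1$ and $0\le\operatorname{Im}u_n\le\theta$. Consequently,
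$$\operatorname{Im}(u_n-\rho Du_n)\le\theta+\frac{\tau\gamma\theta}2-2\theta<0,\qquad\operatorname{Re}(u_n-\rho Du_n)=\langle u_n,\nu\rangle>0,$$
where
$$\nu=1-\tau(I-\Pi_{\gamma\theta/2})1=1+\frac{i\tau\gamma\theta}2-\frac{\tau\gamma^2\theta^2}4+O(\theta^3).$$
Thus $x_{n+1}\in(0,1]$. If $x_n\le1/2$, neither truncation at $1$ is active, and
$$x_{n+1}=\frac n{n+1}\Lambda x_n,\qquad\Lambda=\langle\xi,\nu\rangle=1+\frac\gamma4(h+\gamma\tau-4)\theta^2+O(\theta^3)>1.$$
For every $x_1\in(0,1]$, it follows that $x_n>1/2$ infinitely often.

*Proof of necessity in Theorem 3.3.* Examples 4.1–4.5 settle $\rho\ge2\mu$ and every strict violation of an inequality involving $r$. Suppose that one of the latter holds with equality. For the equality $h+\gamma\tau=4$ we may assume $\gamma<1$, since otherwise Example 4.2 applies.

The step size $r^{(j)}=r+1/j$ violates the inequality strictly. Take the corresponding example on a space $H_j$, with $\theta=\theta_j\le2^{-j}$ where applicable. If $\theta_j$ is small enough, the following holds for every step size $r'\in(r,r+1]$:

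- In Examples 4.2–4.4, $SG_{r'}$ is invertible. This is clear in Example 4.2. In Examples 4.3 and 4.4, $G_{r'}$ tends to $I$ and to $\operatorname{diag}(1,1-\gamma)$, respectively, uniformly in $r'$ as $\theta\to0$.
- In Example 4.5, an iteration maps $(0,1]$ into itself.

Prescribe any finite list of initial step sizes in $(r,r+1]$. In both cases there is an arbitrarily small starting point in $H_j$ whose iterates, continued with step size $r^{(j)}$, later exceed $1/2$ in norm.

Form the product problem on the Hilbert direct sum of the $H_j$. It belongs to the same class; in Example 4.5 the constant terms of $D$ are square summable. Choose inductively $1=n_0<n_1<\cdots$ and the components of $x_1$, the $j$th of norm at most $2^{-j}$, with $r_n=r^{(j)}$ for $n_{j-1}\le n<n_j$. By the preceding paragraph, we can arrange that the $j$th component of $x_{n_j}$ has norm greater than $1/2$. Then $r_n\to r$, but $x_n\not\to0=P_\Omega u$. ∎

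The last example shows that convergence of $\{r_n\}$ cannot simply be dropped from Theorem 3.2.

**Example 4.6** (oscillating step sizes). Let $(\gamma,r,\rho)$ satisfy (1.6) and $h+2\gamma>4$. Take $C=\mathbb R^2$, $A=\alpha^{-1}(I-\Pi_{\theta/2})$ and $B=N(I-\Pi_\theta)$ with $N>0$. Both operators are gradients, and $J_r^B\to\Pi_\theta$ as $N\to\infty$. By (4.1), we can fix $\theta$ and $N$ so that $G_r1=\Lambda e^{i\varphi}$ with $\Lambda>1$.

Let $D$ be multiplication by $\mu^{-1}\kappa\big(\mu\varphi/(\rho m)\big)$, where $m$ is a positive integer. Then $S$ is multiplication by $1-i\varphi/m+O(m^{-2})$. As $m\to\infty$, the real linear map $S^mG_r$ tends to $e^{-i\varphi}G_r$, which has the eigenvalue $\Lambda$. Also, $G_{r'}\to I$ as $r'\to0$. For large $m$ and then small $r'\in(0,r)$, the map
$$(SG_{r'})^{m-1}SG_r$$
therefore has spectral radius greater than $1$. The $m$-periodic step sizes $r,r',\dots,r'$ give unbounded iterates for some $x_1$, although both $r$ and $r'$ satisfy (1.6).
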